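# A SHORT PROOF OF THE BÄUERLE–OTT THEOREM ON AVERAGE-VALUE-AT-RISK CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markov Decision Process (MDP) with Borel state and action spaces and bounded non-negative cost. Bäuerle and Ott reduced the minimization of the Average-Value-at-Risk ($AVaR_\tau$) of the discounted cost to an ordinary MDP with one more state variable. They also showed that an optimal policy exists under compactness and semicontinuity conditions. We derive both results from one telescoping identity, a version of the classical discrepancy formula. It covers every finite horizon and, for a discount factor below one, the infinite horizon. No theorem on MDPs is quoted. Under the conditions just mentioned the proof is self-contained, measurable selection included. Without them, the reduction additionally uses standard facts about analytic sets.

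**Key words:** Markov Decision Process, Average-Value-at-Risk, Discrepancy function, Measurable selection.

**AMS subject classifications:** 90C40, 91B06.

## 1. Introduction

Risk-sensitive criteria for MDPs go back at least to Howard & Matheson (1972), and a recent survey is Bäuerle & Jaśkiewicz (2024). When a risk measure is applied to the total cost, the current state is in general not enough information for an optimal decision. For the $AVaR_\tau$, Bäuerle & Ott (2011) proved that one more number suffices, a budget from which the incurred costs are deducted. Their proof starts from a formula of Rockafellar & Uryasev (2002) and builds an extended MDP. It then quotes three theorems about this MDP: the sufficiency of Markov policies, the Bellman equation and the existence of minimizers. The infinite horizon is treated afterwards, by Banach's theorem on a specially designed function space.

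The method has been taken up many times. Bäuerle & Rieder (2014) extend it to expected utility and Bäuerle & Glauner (2021) to spectral risk measures. The latter use backward induction over history-dependent value functions and a separate limit argument for the infinite horizon. For a finite horizon, a proof is given in Wang, Kallus & Sun (2023), Appendix F. A very brief one, which quotes the optimality theorem for risk-neutral MDPs, appears in Wang, Liang, Kallus & Sun (2024). Closest to the present paper are Muni et al. (2026) and Chávez & Li (2026), who spread the terminal cost over the stages by a telescoping sum. This removes the special function space, but it leaves an MDP with running cost which still has to be solved.

In this paper we telescope the iterates of the Bellman operator instead of the terminal cost. The resulting running cost is non-negative and has infimum zero in every state, so no dynamic problem is left to solve. The identity holds for all history-dependent policies of the original model, and for a finite and a discounted infinite horizon alike. The sufficiency of Markov policies, the Bellman equation and the optimality of minimizers can all be read off from it. As far as we know, the arguments in the literature which are shorter on the page cover only part of the theorem and quote these facts.

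What we offer is a shorter route, and its tools are known. The budget variable and the operators are those of Bäuerle & Ott (2011). Writing the excess cost of a policy as a sum of one-step discrepancies goes back to Mandl (1974). See Hernández-Lerma & Muñoz de Ozak (1992) for discounted Borel models, and Kakade & Langford (2002) for the related performance difference lemma.

Section 2 fixes the model. Section 3 contains the identity and the complete solution under the compactness and semicontinuity Assumption (C). In Section 4 the same identity gives the reduction without (C), and Section 5 presents a small example.

## 2. The Decision Model and the Average-Value-at-Risk Criterion

The state space $E$ and the action space $A$ are Borel subsets of Polish spaces. The admissible state-action pairs form a Borel set $D\subset E\times A$ with sections $D(x)$. As usual, $D$ contains the graph of a Borel map $E\to A$, since otherwise there is no policy. Next state and cost are generated by a Borel transition kernel $\mathbb Q$ from $D$ to $E\times[0,\bar C]$, where $\bar C<\infty$.

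A *policy* $\pi=(g_k)_{k\in\mathbb N_0}$ consists of Borel maps which assign to each history $(x_0,a_0,c_0,\dots,x_k)$ an action in $D(x_k)$. We write $\Pi$ for the set of policies. Under the (completed) probability measure $\mathbb P_x^\pi$ we have $X_0=x$ and $A_k=g_k(X_0,A_0,C_0,\dots,X_k)$. Given this history, $(X_{k+1},C_k)$ has distribution $\mathbb Q(\cdot\,|X_k,A_k)$.

Let $\beta\in(0,1]$ be the discount factor and $N\in\mathbb N_0\cup\{\infty\}$ the horizon. **Whenever $N=\infty$ we assume $\beta<1$, and we set $\infty-k:=\infty$.** The total cost satisfies

$$0\le C^N:=\sum_{k=0}^N\beta^kC_k\le b_N:=\bar C\sum_{k=0}^N\beta^k<\infty .$$

Excluding $\beta=0$ loses nothing, because that is the problem with $N=0$.

**Definition 2.1.** For a bounded random variable $Z$ and $\tau\in(0,1)$ put

$$VaR_\tau(Z):=\inf\{z\in\mathbb R:\mathbb P(Z\le z)\ge\tau\},\qquad AVaR_\tau(Z):=\frac1{1-\tau}\int_\tau^1VaR_t(Z)\,dt .$$

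For given $\tau\in(0,1)$ and $x\in E$ we study

$$\inf_{\pi\in\Pi}AVaR_\tau^\pi(C^N\,|\,X_0=x),\tag{2.1}$$

where the risk is evaluated under $\mathbb P^\pi_x$.

## 3. Solution of the finite and the infinite Horizon Problem

We begin with the formula of Rockafellar & Uryasev (2002) and its usual proof by quantiles.

**Lemma 3.1.** *For a bounded random variable $Z$ and all $s\in\mathbb R$,*

$$AVaR_\tau(Z)\le s+\frac1{1-\tau}\,\mathbb E[(Z-s)^+],$$

*with equality for $s=VaR_\tau(Z)$.*

*Proof.* The function $q(t):=VaR_t(Z)$ is non-decreasing, and under Lebesgue measure on $(0,1)$ it has the distribution of $Z$. Hence

$$\int_\tau^1(q(t)-s)\,dt\le\int_0^1(q(t)-s)^+dt=\mathbb E[(Z-s)^+],$$

with equality for $s=q(\tau)$. □

This leads to the inner problem

$$w_N(x,s):=\inf_{\pi\in\Pi}w_{N\pi}(x,s),\qquad w_{N\pi}(x,s):=\mathbb E_x^\pi[(C^N-s)^+].\tag{3.1}$$

The following properties are evident for each $w_{N\pi}$ and pass to the infimum:

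$$\begin{gathered}w_N(x,\cdot)\text{ is non-increasing and 1-Lipschitz},\\ w_N(x,s)=w_N(x,0)-s\ \text{ for }s\le0,\qquad w_N(x,s)=0\ \text{ for }s\ge b_N.\end{gathered}\tag{3.2}$$

**Theorem 3.2.** *Fix $x\in E$ and let $h(s):=s+\frac1{1-\tau}w_N(x,s)$.*

a) *The function $h$ attains its minimum over $\mathbb R$, and this minimum is the value of (2.1).*

b) *A policy $\pi$ is optimal for (2.1) if and only if $w_{N\pi}(x,s^*)=w_N(x,s^*)$ for some minimum point $s^*$ of $h$.*

*Proof.* Let $J(\pi,s):=s+\frac1{1-\tau}w_{N\pi}(x,s)$, so that $h=\inf_\pi J(\pi,\cdot)$. By Lemma 3.1 the risk of $\pi$ is $\min_sJ(\pi,s)$, and this minimum is attained in $[0,b_N]$. So the value of (2.1) equals both $\inf_{\mathbb R}h$ and $\inf_{[0,b_N]}h$. The latter is attained because $h$ is continuous. A policy $\pi$ is therefore optimal exactly when $J(\pi,s^*)=\min h$ for some $s^*$. Since $J(\pi,s^*)\ge h(s^*)\ge\min h$, this is the condition in b). □

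We turn to (3.1). Let $\tilde E:=E\times\mathbb R$ and $\tilde D:=\{(x,s,a):(x,a)\in D,\ s\in\mathbb R\}$. For an initial budget $s$ define

$$S_0:=s,\qquad S_{k+1}:=\frac{S_k-C_k}\beta,\qquad Y_k:=(X_k,S_k).$$

Then $\beta^{k+1}S_{k+1}=s-C^k$. With $V_{-1}(x,s):=s^-=\max\{-s,0\}$ this gives

$$w_{k\pi}(x,s)=\beta^{k+1}\,\mathbb E^\pi_x[V_{-1}(Y_{k+1})],\qquad k\in\mathbb N_0.\tag{3.3}$$

A *decision rule* is a Borel map $f:\tilde E\to A$ with $f(x,s)\in D(x)$. A *Markov policy* is a sequence $\sigma=(f_k)$ of decision rules, and $\Pi^M$ is the set of these. Together with the initial budget $s$, a Markov policy defines an element of $\Pi$ through $A_k=f_k(Y_k)$. This is the policy meant in $w_{N\sigma}(x,s)$.

Let $\mathbb B$ be the set of all $v:\tilde E\to\mathbb R$ for which $v-V_{-1}$ is bounded. For $v\in\mathbb B$ and $y=(x,s)$ put

$$Lv(y,a):=\beta\int v\Big(x',\frac{s-c}\beta\Big)\,\mathbb Q(dx'\times dc\,|x,a),$$

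$$T_fv(y):=Lv(y,f(y)),\qquad Tv(y):=\inf_{a\in D(x)}Lv(y,a).$$

If $v$ is not Borel we take the upper integral, that is, the infimum of the integrals of Borel majorants. This matters only in Section 4. Directly from the definitions, for every constant $\delta$,

$$u\le v+\delta\quad\Longrightarrow\quad Lu\le Lv+\beta\delta\ \text{ and }\ Tu\le Tv+\beta\delta,\tag{3.4}$$

$$s^-\le LV_{-1}(x,s,a)=\int(c-s)^+\,\mathbb Q(dx'\times dc\,|x,a)\le s^-+\bar C.\tag{3.5}$$

In particular $T$ and $T_f$ map $\mathbb B$ into itself. We *define* $V_n:=TV_{n-1}$ for $n\in\mathbb N_0$.

**Lemma 3.3.** *If $\beta<1$, the functions $V_n$ increase uniformly to a function $V_\infty$ with $0\le V_\infty-V_{-1}\le b_\infty$. It is the only fixed point of $T$ in $\mathbb B$.*

*Proof.* By (3.5) and (3.4) we have $0\le V_n-V_{n-1}\le\beta^n\bar C$, and summation gives the first claim. By (3.4), $\|Tu-Tv\|\le\beta\|u-v\|<\infty$ in the supremum norm for $u,v\in\mathbb B$. Hence $TV_\infty=\lim TV_n=V_\infty$, and any two fixed points in $\mathbb B$ coincide. □

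Thus $V_n=TV_{n-1}$ also holds for $n=\infty$. The *discrepancy*

$$\Delta_n(y,a):=LV_{n-1}(y,a)-V_n(y)$$

is therefore non-negative, and its infimum over $a\in D(x)$ is zero. A decision rule $f$ is a *minimizer* of $V_n$ if $T_fV_{n-1}=V_n$, that is, if $\Delta_n(y,f(y))=0$ for all $y$.

For every $\pi\in\Pi$ and every Borel $v\in\mathbb B$, conditioning on the history at time $k$ gives

$$\beta\,\mathbb E_x^\pi[v(Y_{k+1})]=\mathbb E_x^\pi[Lv(Y_k,A_k)].\tag{3.6}$$

Both integrands are bounded, because each $S_k$ is. The equation extends to universally measurable $v\in\mathbb B$: enclose $v$ between two Borel functions in $\mathbb B$ which agree at $Y_{k+1}$ almost surely. Applying (3.6) repeatedly to (3.3) evaluates Markov policies:

$$w_{n\sigma}=T_{f_0}\cdots T_{f_n}V_{-1},\qquad\sigma=(f_k)\in\Pi^M,\ n\in\mathbb N_0.\tag{3.7}$$

The next theorem is the centre of the proof. Its measurability hypothesis will turn out to hold always.

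**Theorem 3.4.** *Suppose that the functions $V_n$ are universally measurable, for instance Borel. Let $N\in\mathbb N_0\cup\{\infty\}$.*

a) *For all $\pi\in\Pi$ and $(x,s)\in\tilde E$,*

$$w_{N\pi}(x,s)=V_N(x,s)+\sum_{k=0}^N\beta^k\,\mathbb E_x^\pi\big[\Delta_{N-k}(Y_k,A_k)\big].\tag{3.8}$$

b) *If each $V_{N-k}$, $0\le k\le N$, has a minimizer $f^*_{N-k}$, then $w_N=V_N$ and the Markov policy $A_k=f^*_{N-k}(Y_k)$ is optimal for (3.1) at every $(x,s)$. For $N=\infty$ this is the stationary policy $(f_\infty^*,f_\infty^*,\dots)$.*

*Proof.* a) Put $m_k:=\beta^k\,\mathbb E_x^\pi[V_{N-k}(Y_k)]$. Then $m_0=V_N(x,s)$, and by (3.6)

$$m_{k+1}-m_k=\beta^k\,\mathbb E_x^\pi\big[\Delta_{N-k}(Y_k,A_k)\big].$$

If $N<\infty$, then $m_{N+1}=w_{N\pi}(x,s)$ by (3.3). If $N=\infty$, then both $m_{k+1}$ and $w_{\infty\pi}(x,s)$ lie between $w_{k\pi}(x,s)$ and $w_{k\pi}(x,s)+\beta^{k+1}b_\infty$. For the first this follows from (3.3) and Lemma 3.3, and for the second from $0\le C^\infty-C^k\le\beta^{k+1}b_\infty$. So $m_k\to w_{\infty\pi}(x,s)$. In both cases, summing over $k$ gives (3.8).

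b) The sum in (3.8) is non-negative for every policy and zero for this one. □

To obtain minimizers we use the conditions of Bäuerle & Ott (2011). We abbreviate lower semicontinuous by lsc.

**Assumption (C):**

(i) Every $D(x)$ is compact.

(ii) Whenever $x_j\to x$ and $a_j\in D(x_j)$, a subsequence of $(a_j)$ converges to a point of $D(x)$.

(iii) For each $s\in\mathbb R$ and each lsc $v\ge0$ on $\tilde E$, the integral $\int v\big(x',\frac{s-c}\beta\big)\,\mathbb Q(dx'\times dc\,|x,a)$ is lsc in $(x,a)\in D$.

The following selection lemma is classical, see Dubins & Savage (1965) or Bäuerle & Rieder (2011), Proposition 2.4.3. We prove it by a nested-sets construction in the manner of Kuratowski & Ryll-Nardzewski (1965).

**Lemma 3.5.** *Assume (i) and (ii), and let $u:\tilde D\to[0,\infty)$ be lsc. Then $y=(x,s)\mapsto\inf_{a\in D(x)}u(y,a)$ is lsc, and some decision rule attains this infimum for every $y$.*

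*Proof.* For closed $F\subset A$ let $u_F(y):=\min\{u(y,a):a\in D(x)\cap F\}$, with $\min\emptyset:=\infty$. The minimum exists by (i). Suppose that $y_j\to y$ and $u_F(y_j)\le r<\infty$. By (ii), corresponding minimum points accumulate at some $a\in D(x)\cap F$, and $u(y,a)\le r$. So every $u_F$ is lsc, in particular $u_A$.

The set $K(y)$ of minimum points of $u(y,\cdot)$ on $D(x)$ is non-empty and compact. It meets $F$ exactly when $u_F(y)=u_A(y)$, which is a Borel condition on $y$.

List as $B_1,B_2,\dots$ the closed balls with positive rational radii and centres in a countable dense subset of $A$. Given $y$, go through the list and *keep* $B_j$ if $K(y)$, $B_j$ and all balls kept earlier have a common point. There are only finitely many possibilities for the balls kept earlier, so by induction $G_j:=\{y:B_j\text{ is kept}\}$ is Borel.

By compactness, some $f(y)\in K(y)$ lies in all kept balls. Conversely, every ball containing $f(y)$ passes the test and is kept. Hence $f^{-1}(B_j)=G_j$. Since every open set is a union of balls $B_j$, the map $f$ is Borel. □

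**Theorem 3.6.** *Assume (C), and let $N\in\mathbb N_0\cup\{\infty\}$, with $\beta<1$ if $N=\infty$.*

a) *The function $V_N$ is lsc, has a minimizer $f_N^*$ and equals $w_N$.*

b) *For every $x\in E$, the function $s\mapsto s+\frac1{1-\tau}V_N(x,s)$ has a minimum point. For any minimum point $s^*$, the Markov policy $A_k=f^*_{N-k}(X_k,S_k)$ with $S_0=s^*$ is optimal for (2.1). It is stationary if $N=\infty$.*

*Proof.* Let $v\in\mathbb B$ be non-negative, lsc and 1-Lipschitz in $s$, as $V_{-1}$ is. Then $Lv$ is 1-Lipschitz in $s$, because the factors $\beta$ and $1/\beta$ cancel. From

$$Lv(x_j,s_j,a_j)\ge Lv(x_j,s,a_j)-|s_j-s|$$

and (iii) we see that $Lv$ is lsc on $\tilde D$. By Lemma 3.5, $Tv$ is lsc and $Tv=T_fv$ for some decision rule $f$. As an infimum, $Tv$ is again non-negative and 1-Lipschitz in $s$.

By induction, every $V_n$ with $n\in\mathbb N_0$ is lsc and has a minimizer. If $\beta<1$, then $LV_\infty$ is the uniform limit of the lsc functions $LV_n$, so Lemma 3.5 gives the same for $V_\infty=TV_\infty$. Theorem 3.4 b) and Theorem 3.2 now yield the remaining claims. □

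## 4. The Reduction without Assumption (C)

Bäuerle & Ott (2011) state the reduction and the fixed point property without (C). In this generality $w_0$ need not be Borel. Indeed, if the cost is $0$ on a Borel set $B\subset D$ and $1$ elsewhere, then $1-w_0(\cdot,0)$ is the indicator function of the projection of $B$ (Blackwell (1965)). We therefore need some measure theory.

A function $u$ on a Borel space is *lower semianalytic* (lsa) if all sets $\{u<r\}$ are analytic. The following facts involve no decision process. They are taken from Bertsekas & Shreve (1978), Corollary 7.42.1, Lemma 7.30 and Propositions 7.47, 7.48 and 7.50.

**Lemma 4.1.** *Let $U$ and $W$ be Borel spaces.*

a) *Borel functions are lsa, and lsa functions are universally measurable. Pointwise limits of sequences of lsa functions are lsa, and so is $u\circ\psi$ for lsa $u$ and Borel $\psi$.*

b) *If $u\ge0$ is lsa on $U\times W$ and $q$ is a Borel transition kernel from $U$ to $W$, then $y\mapsto\int u(y,z)\,q(dz|y)$ is lsa.*

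c) *Let $\Gamma\subset U\times W$ be Borel with non-empty sections $\Gamma(y)$, and let $u\ge0$ be lsa on $\Gamma$. Then $u^*(y):=\inf_{z\in\Gamma(y)}u(y,z)$ is lsa. For every $\varepsilon>0$ there is a universally measurable map $\varphi$ with $\varphi(y)\in\Gamma(y)$ and $u(y,\varphi(y))\le u^*(y)+\varepsilon$ for all $y$.*

We combine this with (3.8) and the familiar device of changing a selector on a null set, see Strauch (1966) and Bertsekas & Shreve (1978).

**Theorem 4.2.** *Let $N\in\mathbb N_0\cup\{\infty\}$, with $\beta<1$ if $N=\infty$. The following holds in the model of Section 2, without (C).*

a) *All $V_n$ are universally measurable, so Theorem 3.4 applies.*

b) $w_N=\inf_{\sigma\in\Pi^M}w_{N\sigma}=V_N$.

c) *If $\beta<1$, then $w_n\uparrow w_\infty$ uniformly, and $w_\infty$ is the only fixed point of $T$ in $\mathbb B$.*

*Proof.* a) By Lemma 4.1 and induction, all $V_n$ and $LV_n$ with finite $n$ are lsa. For $\beta<1$ so are their limits $V_\infty$ and $LV_\infty$.

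b) Fix $(x,s)$ and $\varepsilon>0$. Lemma 4.1 c), applied to $LV_{N-k-1}$ on $\tilde D$, gives universally measurable maps $\varphi_k$ with admissible values and $\Delta_{N-k}(y,\varphi_k(y))\le\varepsilon$ for all $y$.

We choose decision rules $f_0,f_1,\dots$ in turn. The rules $f_0,\dots,f_{k-1}$ determine the distribution of $Y_k$, and outside a Borel null set of this distribution $\varphi_k$ is Borel. Let $f_k$ equal $\varphi_k$ outside that set and an arbitrary decision rule on it. Under $\sigma=(f_k)$ we then have $\Delta_{N-k}(Y_k,A_k)\le\varepsilon$ almost surely. Using (3.8) for the first and the last inequality, we obtain

$$V_N(x,s)\le w_N(x,s)\le w_{N\sigma}(x,s)\le V_N(x,s)+\varepsilon\sum_{k=0}^N\beta^k .$$

Now let $\varepsilon\downarrow0$.

c) This is b) together with Lemma 3.3. □

**Remark 4.3** (Comparison with the original statements)**.** Bäuerle & Ott (2011) prove uniqueness in the class $\mathbb M^\circ$ of non-negative functions which have the properties (3.2) with $N=\infty$. By (3.2) we have $w_\infty\in\mathbb M^\circ$. Every $v\in\mathbb M^\circ$ satisfies $0\le v(x,s)-s^-\le v(x,0)\le b_\infty$, so $\mathbb M^\circ\subset\mathbb B$. Their results are thus recovered as follows.

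| Bäuerle & Ott (2011) | Content | Here |
|---|---|---|
| Theorem 3.2 | reduction, optimality of minimizers | (3.7), Theorems 3.4 b) and 4.2 |
| Theorems 3.4, 4.4 | existence under (C) | Theorems 3.6 a) and 3.4 b) |
| Theorem 3.5 b) | shape of $w_N$ | (3.2) |
| Theorems 4.1, 4.3 | limit, unique fixed point, stationary policy | Theorems 4.2 and 3.4 b) |
| Theorems 3.6, 4.5 | solution of the $AVaR_\tau$-problem | Theorems 3.2 and 3.6 b) |

Their auxiliary statements on the completeness and the $T$-invariance of function classes (Theorems 3.5 a) and 4.2 a), b) there) are not needed.

**Remark 4.4.** The proof also gives a converse. By Theorem 3.2 b), Theorem 4.2 and (3.8), a history-dependent policy is optimal for (2.1) if and only if, for some minimum point $S_0=s^*$ of $h$, all discrepancies $\Delta_{N-k}(Y_k,A_k)$ vanish almost surely.

## 5. Numerical Example

Let $N=1$, $\beta=1$ and $\tau=\frac12$. At time $0$ there is no choice, and $C_0$ is $0$ or $1$ with equal probability. Both outcomes lead to the same state, which we omit from the notation. There a *safe* action costs $1$, while a *risky* action costs $2$ with probability $\frac14$ and nothing otherwise. Thus

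$$V_0(s)=\min\Big\{(1-s)^+,\ \tfrac34s^-+\tfrac14(2-s)^+\Big\},\qquad h(s)=s+V_0(s)+V_0(s-1).$$

The function $h$ is piecewise linear, with values $2,\frac{11}6,\frac32,2,2$ at its breakpoints $0,\frac23,1,\frac53,2$. Hence $s^*=1$ and the minimal risk is $\frac32$. The optimal policy plays safe after $C_0=0$ and takes the risk after $C_0=1$.

The two policies which ignore $C_0$ both have $VaR_{1/2}(C^1)=1=s^*$, so Lemma 3.1 and (3.8) give their excess risk exactly. Always playing safe incurs the discrepancy $\Delta_0(0,\text{safe})=\frac12$ with probability $\frac12$. Always taking the risk incurs $\Delta_0(1,\text{risky})=\frac14$ with probability $\frac12$. Since $\frac1{1-\tau}=2$, their risks are $2$ and $\frac74$.

## References

Bäuerle, N. & Glauner, A. (2021). Minimizing spectral risk measures applied to Markov decision processes. *Math. Methods Oper. Res.* **94**, 35–69.

Bäuerle, N. & Jaśkiewicz, A. (2024). Markov decision processes with risk-sensitive criteria: an overview. *Math. Methods Oper. Res.* **99**, 141–178.

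Bäuerle, N. & Ott, J. (2011). Markov Decision Processes with Average-Value-at-Risk criteria. *Math. Methods Oper. Res.* **74**, 361–379.

Bäuerle, N. & Rieder, U. (2011). *Markov Decision Processes with applications to finance*. Springer.

Bäuerle, N. & Rieder, U. (2014). More risk-sensitive Markov decision processes. *Math. Oper. Res.* **39**, 105–120.

Bertsekas, D. P. & Shreve, S. E. (1978). *Stochastic optimal control: the discrete time case*. Academic Press, New York.

Blackwell, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36**, 226–235.

Chávez, C. & Li, Y. (2026). Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.

Dubins, L. E. & Savage, L. J. (1965). *How to gamble if you must*. McGraw-Hill, New York.

Hernández-Lerma, O. & Muñoz de Ozak, M. (1992). Discrete-time Markov control processes with discounted unbounded costs: optimality criteria. *Kybernetika* **28**, 191–212.

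Howard, R. & Matheson, J. (1972). Risk-sensitive Markov decision processes. *Management Science* **18**, 356–369.

Kakade, S. & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proc. 19th International Conference on Machine Learning*, 267–274.

Kuratowski, K. & Ryll-Nardzewski, C. (1965). A general theorem on selectors. *Bull. Acad. Polon. Sci.* **13**, 397–403.

Mandl, P. (1974). Estimation and control in Markov chains. *Advances in Applied Probability* **6**, 40–60.

Muni, A., Taboga, V., Derman, E., Bacon, P.-L. & Delage, E. (2026). Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778.

Rockafellar, R. T. & Uryasev, S. (2002). Conditional Value-at-Risk for general loss distributions. *Journal of Banking and Finance* **26**, 1443–1471.

Strauch, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* **37**, 871–890.

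Wang, K., Kallus, N. & Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201.

Wang, K., Liang, D., Kallus, N. & Sun, W. (2024). A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323.
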